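# The Cost of Combining Gaussian Experts into a Single Gaussian or Student Forecast

Claude

*Autonomous unpublished manuscript*

**Abstract**

A mixture of $N$ density forecasts can be made to lose at most $\ln N$ against the best of them, whatever the data. This paper asks what must be lost when the experts are Gaussian, the $T$ observations are arbitrary real numbers, and the combined forecast has to be a single Gaussian or Student distribution. When the experts share a variance, the minimax regret of Gaussian forecasts is $\frac{N-1}{2}\ln(1+T/N^2)+O(N)$, and for two experts we find it exactly. For Student forecasts it stays bounded in $T$ and has order $N^{1/3}$. When the variances differ, it is linear in $T$ for Gaussian forecasts and asymptotic to $\frac{N-1}{2}\ln T$ for Student forecasts. One shift of the best expert makes all these regrets polynomial in $T$. A unimodal mixture of two Gaussians restores the usual logarithmic bounds.

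**Keywords:** Expert, Density Forecast, Lower Bound, Minimax Regret, Opinion Pool, Shifting.

**JEL:** C53, C14.

## 1 Introduction

This paper studies the worst case performance of forecast combinations that must have a prescribed parametric shape.

Sancetta (2005) derives worst case bounds for combinations of distribution forecasts and considers two ways of pooling. The first is a mixture of the experts' densities, which works for all data but, as he observes, tends to be multimodal. The second averages the experts' parameters. It keeps the forecast in the experts' family, but for Gaussian experts its guarantee needs a bound on the observations. His application, with Gaussian experts and a sample containing the 1987 crash, uses the mixture.

Many users need a mean and a variance, perhaps with a number of degrees of freedom, rather than a mixture. Suppose these parameters may be chosen in any way, and nothing is assumed about the data. How close can we stay to the best expert? Table I gives the answer.

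Table I. Minimax regret against the best of $N$ Gaussian experts with bounded parameters.

| Forecast | Common variance | Different variances |
|---|---|---|
| Gaussian | $\frac{N-1}{2}\ln(1+T/N^2)+O(N)$ | order $T$ |
| Student | order $N^{1/3}$ | $(1+o(1))\frac{N-1}{2}\ln T$ |
| Mixture of two Gaussians with one mean | $O(\ln N)$ | $O(\ln N)$ |

The entries are for large $T$; the theorems give the precise ranges.

The closest earlier result concerns Bayesian linear regression, whose forecasts are Gaussian. Kakade and Ng (2004) and Zhdanov and Vovk (2009) bound its logarithmic loss for unbounded observations. Using the experts' means as regressors gives regret $\frac N2\ln(1+T/N)+O(N)$. That guarantee extends to linear combinations of the experts, and the lower bound of Kakade and Ng also refers to linear predictors. One would expect the $N$ experts alone to be a much easier benchmark. We show that, for Gaussian forecasts, they are not. We also improve $T/N$ to the optimal $T/N^2$.

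Grünwald and Kotłowski (2010) and Kotłowski et al. (2010) compete with a whole exponential family. They show that forecasts inside the family are suboptimal and that a slight flattening recovers the unrestricted rate. For a Gaussian mean, inflating the variance is enough. In our problem neither a larger variance nor Student tails recover the unrestricted rate.

Other work handles unbounded losses through probabilistic assumptions. Neyman and Roughgarden (2023) assume calibrated experts, while Moulin et al. (2025) and Shibukawa and Ito (2026) assume moment bounds. Our guarantees hold for every sequence.

Section 2 describes the problem. Sections 3 and 4 treat Gaussian and Student forecasts. Section 5 deals with shifts and with the two-component mixture. Section 6 has further remarks, and the Appendix contains the proofs.

### 1.1 Notation

We write $\mathcal N(\mu,\sigma^2)$ for a Gaussian density and $\phi=\mathcal N(0,1)$. For $\xi\in[0,1)$, $f_\xi$ is the standard Student density with $1/\xi-1$ degrees of freedom, and $f_0=\phi$. The set of all Gaussian densities is $\mathcal G$. The set of all location and scale changes of the $f_\xi$ is $\mathcal T$.

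Weight vectors $u,w$ have positive entries adding to one. For convex $\psi$,
$$D_\psi(u,w)=\psi(u)-\psi(w)-\langle\nabla\psi(w),u-w\rangle .$$
We put $I(r)=r-1-\ln r$. The positive constants $c,C$ may change from line to line. They, and the constants in $O(\cdot)$, depend only on $B$ and $\kappa$ below, and on $\gamma$ when it appears.

## 2 Background

Fix $N\ge2$, $B>0$ and $\kappa\ge1$. At each time $t=1,\dots,T$, expert $i$ announces
$$p_{i,t}=\mathcal N(\mu_{i,t},\sigma_{i,t}^2),\qquad |\mu_{i,t}|\le B,\quad 1\le\sigma^2_{i,t}\le\kappa .$$
The forecaster then chooses $q_t$ from a family $\mathcal Q$, and nature reveals $x_t\in\mathbb R$. Nature also controls the experts. The case $\kappa=1$ is that of a common variance. Since each round can be recentred and rescaled, the constraints only limit how much the experts disagree.

The cumulative losses are $\hat L_t=-\sum_{s\le t}\ln q_s(x_s)$ and $L_{i,t}=-\sum_{s\le t}\ln p_{i,s}(x_s)$. The regret is $\hat L_T-\min_iL_{i,T}$. Let $V(\mathcal Q)$ be the infimum, over measurable strategies, of the worst case regret. Define $V_K(\mathcal Q)$ similarly, against the best sequence of experts with at most $K$ shifts.

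A regret bound valid at time $T$ is also valid at all earlier times. Indeed, nature can finish any game by making the experts agree on some $p$ and choosing points where $q_t\le p$. We use this fact without further mention.

**Condition 1** *There are $\eta>0$ and $\delta\ge0$ such that, for any experts' forecasts and weights $w$, some $q\in\mathcal Q$ satisfies*
$$q(x)\ge e^{-\delta}\Big(\sum_iw_ip_i(x)^\eta\Big)^{1/\eta}\quad\text{for all }x.$$

For $\delta=0$ this is Condition 1 of Sancetta (2005) with his $c=1/\eta$, that is, mixability (Vovk, 1990). Take multiplicative updates with learning rate $\eta$, and share a fraction $1/T$ of the weight equally among the experts after each round. The Fixed Share bound (Herbster and Warmuth, 1998; Sancetta, 2005, Theorem 12) gives
$$V_K(\mathcal Q)\le\frac{1+\ln N+K\ln(NT)}{\eta}+\delta T.\tag{1}$$

**Example 2** The linear pool $\sum_i w_ip_i$ satisfies Condition 1 with $\eta=1$ and $\delta=0$.

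**Example 3** The logarithmic pool is the density proportional to $\prod_ip_i^{w_i}$. It equals $\mathcal N(m,\sigma^2)$, where
$$\sigma^{-2}=\sum_iw_i\sigma_i^{-2},\qquad m=\sigma^2\sum_iw_i\mu_i\sigma_i^{-2}.\tag{2}$$
For $\kappa=1$ this is parameter averaging. Its regret is unbounded after one round, because $\ln(p_i/q)$ is then a nonconstant affine function of $x$ whenever $\mu_i\neq m$.

## 3 Gaussian Forecasts

### 3.1 The Algorithm

Let $\kappa=1$ and fix $\epsilon\ge0$. At time $t$, set
$$w_{i,t}=\frac{\epsilon}{\exp\{2\epsilon(\lambda_t+L_{i,t-1})\}-1}\quad(\epsilon>0),\qquad w_{i,t}=\frac1{2(\lambda_t+L_{i,t-1})}\quad(\epsilon=0),$$
where $\lambda_t>-\min_iL_{i,t-1}$ is the unique number for which the weights add to one. Then compute
$$m_t=\sum_iw_{i,t}\mu_{i,t},\qquad v_t=\sum_iw_{i,t}(\mu_{i,t}-m_t)^2,$$
and forecast
$$q_t=\mathcal N(m_t,\,1+v_t+6\epsilon B^2).$$

### 3.2 Properties of the Algorithm

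**Theorem 4** *(i) Let $\epsilon=0$ and $\Delta_i=L_{i,T}-\min_jL_{j,T}$. Even if the means are unbounded, the regret is at most*
$$\frac12\sum_i\ln\Big(1+\frac{2\Delta_i}N\Big)+\frac{N-1}2 .$$
*(ii) Let $\epsilon=(N-1)/(6B^2T)$. The regret is at most*
$$\frac{N-1}2\ln\Big(1+\frac{6B^2T}{N(N-1)}\Big)+N-1 .$$

**Remark 5** For $\epsilon=0$ there is nothing to tune. The forecast has the mean and variance of the linear pool. The weights are reciprocals of sums of squared errors, as in Bates and Granger (1969), but they are normalised by adding a constant to the denominators.

The next result shows that no Gaussian forecaster does much better.

**Theorem 6** *(i) If $\kappa=1$,*
$$V(\mathcal G)\ge\frac{N-1}2\ln\Big(1+\frac{B^2\lfloor T/(N-1)\rfloor}{N\sqrt{1+B^2}}\Big)-\frac{\ln2}2 .$$
*Hence $V(\mathcal G)=\frac{N-1}2\ln(1+T/N^2)+O(N)$, uniformly in $N$ and $T$.*

*(ii) If $\kappa=1$ and $N=2$, then for every $T$,*
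$$V(\mathcal G)=\min_{\tau>0}\Big\{\frac12\ln(1+\tau B^2T)+\frac1{2\tau}\Big\},$$
*and Bayesian linear regression attains this value.*

*(iii) If $\kappa>1$, then $0\le V(\mathcal G)-\frac T2\ln\kappa\le CN\ln(2T)$.*

**Remark 7** The intuition is as follows. An expert who trails by $g$ can take the lead through one outlier. Insuring against this requires extra variance of order $1/g$, which is paid for in every round without an outlier. As $g$ grows linearly, the premiums add up to $\frac12\ln T$. Nature can collect this amount for each expert in turn. The same order $1/g$ appears in the martingale inequality of Dubins and Savage (1965).

## 4 Student Forecasts

Student tails reduce the premium to order $g^{-3}$ when the experts disagree only about the mean. When they disagree about the variance, the premium is again of order $1/g$.

**Theorem 8** *(i) If $\kappa=1$, then $V(\mathcal T)\le CN^{1/3}$ for all $T$, and $V(\mathcal T)\ge cN^{1/3}$ for $T\ge N^{4/3}$.*

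*(ii) If $\kappa>1$, then for every $\gamma\in(0,1/2)$,*
$$(1-\gamma)\frac{N-1}2\ln\Big(1+\frac{c\lfloor T/(N-1)\rfloor}{N\ln(2T)}\Big)\le V(\mathcal T)\le\frac{1+\gamma}{1-\gamma}\,\frac{N-1}2\ln\Big(1+\frac TN\Big)+CN .$$
*In particular, $V(\mathcal T)\sim\frac{N-1}2\ln T$ as $T\to\infty$ with $\ln N=o(\ln T)$.*

**Remark 9** The algorithm for (i) does not need to know $T$. Its weights are $w_{i,t}=A^3/(\lambda_t+L_{i,t-1})^3$, with $\lambda_t$ again fixed by normalisation. It forecasts $f_\xi(x-m_t)$ with $\xi=\min\{v_t/4,\xi_0\}$, where $A$ and $\xi_0$ depend only on $B$. The degrees of freedom are thus of the order of the inverse weighted disagreement among the experts.

## 5 Shifting Experts

By (1) and Theorems 6 and 8, neither $\mathcal G$ nor $\mathcal T$ satisfies Condition 1 with $\delta=0$ and a learning rate independent of $N$. The effect is larger when the best expert may change, because then no expert ever falls far behind.

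**Theorem 10** *Let $N\ge3$ and $1\le K<T$. Put $j=3$ if $\mathcal Q=\mathcal T$ and $\kappa=1$. Put $j=1$ if $\mathcal Q=\mathcal G$ and $\kappa=1$, or if $\mathcal Q=\mathcal T$ and $\kappa>1$. Then*
$$cK\,(T/K)^{1/(j+1)}\le V_K(\mathcal Q)\le CK\,(T/K)^{1/(j+1)}\ln(NT).$$

These costs are not caused by unimodality or symmetry. The function $\prod_ip_i^{w_i}$ has mass at most one, and it is enough to give the missing mass to a wider Gaussian.

**Theorem 11** *Let $m,\sigma$ be as in (2) and let $\alpha=\int\prod_ip_i^{w_i}\,dx$. The forecast*
$$q=\alpha\,\mathcal N(m,\sigma^2)+(1-\alpha)\,\mathcal N(m,8\kappa\sigma^2)$$
*satisfies Condition 1 with $\delta=0$ and some $\eta>0$ depending only on $B$ and $\kappa$. With Fixed Share weights, its regret against $K\ge 0$ shifts is $O(\ln N+K\ln(NT))$.*

## 6 Final Remarks

The lower bounds for Student forecasts use the possibility of an outlier, but the regret is incurred on data lying in $[-\sqrt3,\sqrt3]$. A forecaster with a near-optimal worst case guarantee therefore pays for it even when no crash occurs.

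Three gaps remain. The expansion in Theorem 6(i) identifies the leading term only when $T/N^2\to\infty$. We have not found the constant in front of $N^{1/3}$. The bounds of Theorem 10 differ by a logarithmic factor.

## A Proofs

### A.1 Theorem 4

The following lemma is the generalised mixability argument of Reid et al. (2015).

**Lemma 12** *Let $\psi$ be convex and differentiable on the open simplex, and suppose $w_t$ minimises $\langle u,L_{t-1}\rangle+\psi(u)$ there. Suppose that for all $t,u,x$,*
$$\sum_iu_i\ln\frac{p_{i,t}(x)}{q_t(x)}\le D_\psi(u,w_t)+\delta.\tag{3}$$
*Then $\hat L_T\le\langle u,L_T\rangle+\psi(u)-\psi(w_1)+\delta T$ for all $u$.*

**Proof.** Let $M_t=\min_u\{\langle u,L_t\rangle+\psi(u)\}$. The first order condition gives $\langle u,L_{t-1}\rangle+\psi(u)=M_{t-1}+D_\psi(u,w_t)$. Taking $u=w_{t+1}$ in (3) yields $-\ln q_t(x_t)\le M_t-M_{t-1}+\delta$. Sum over $t$. ■

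**Proof of Theorem 4.** The weights of the algorithm are those of Lemma 12 for
$$\psi(w)=-\frac1{2\epsilon}\sum_i\int_0^\epsilon\ln(w_i+r)\,dr,$$
read as $-\frac12\sum_i\ln w_i$ when $\epsilon=0$. The Hessian of $2\psi$ is diagonal, with entries $1/(w_i(w_i+\epsilon))$.

Fix a round. Let $m,v$ and $m',v'$ be the mean and variance of the $\mu_i$ under $w$ and $u$ respectively. Put $s=v+6\epsilon B^2$ and $s'=v'+6\epsilon B^2$. If $s=0$, all forecasts coincide and (3) is trivial. Otherwise, maximising a quadratic gives
$$2\sup_x\sum_iu_i\ln\frac{p_i(x)}{q(x)}=\ln(1+s)+\frac{(m'-m)^2}s-v'.$$
The minimum of $r+I(r/s)$ over $r>0$ is $\ln(1+s)$. Hence the right side is at most
$$I(s'/s)+\frac{(m'-m)^2}s+6\epsilon B^2=D_F(u,w)+6\epsilon B^2,$$
where $F(w)=-\ln(v(w)+6\epsilon B^2)$. The equality uses $\langle\nabla v(w),u-w\rangle=v'+(m'-m)^2-v$.

We claim that $2\psi-F$ is convex on the simplex. For $\epsilon=0$ this is a case of the comparison between log determinants and the logarithmic barrier in Lu et al. (2018). We prove it for all $\epsilon\geq0$.

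Put $y_i=(\mu_i-m)/\sqrt s$, so that $\sum w_iy_i=0$ and $\sum w_iy_i^2=v/s\le1$. In a direction $h$ with $\sum h_i=0$, the second derivative of $F$ is
$$2\Big(\sum h_iy_i\Big)^2+\Big(\sum h_iy_i^2\Big)^2=\max_{2\alpha^2+\beta^2=1}\Big(\sum h_ib_i\Big)^2,\qquad b_i=2\alpha y_i+\beta y_i^2 .$$
Bounding a diagonal sum by the full double sum,
$$\sum_iw_i^2b_i^2\le\sum_{i,j}w_iw_j\big(\alpha(y_i+y_j)+\beta y_iy_j\big)^2=2\alpha^2\frac vs+\beta^2\frac{v^2}{s^2}\le\frac vs .$$
For $\epsilon>0$ we also use $v\le B^2$ and $|\mu_i-m|\le2B$, which give
$$\sum_i w_ib_i^2\le\sum_i w_i(2y_i^2+y_i^4)\le6B^2/s .$$
Thus $\sum w_i(w_i+\epsilon)b_i^2\le1$. By Cauchy–Schwarz, the second derivative of $F$ is at most $\sum h_i^2/(w_i(w_i+\epsilon))$, which proves the claim. Therefore $D_F\le2D_\psi$, and (3) holds with $\delta=3\epsilon B^2$.

For (i), choose a best expert and take $u_i=1/(N+2\Delta_i)$ for every other expert. The remaining weight is at least $1/N$, and $u_i\Delta_i\le1/2$. Substitute in Lemma 12.

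For (ii), let $u$ tend to the vertex of a best expert. In the limit,
$$\psi(u)-\psi(w_1)\le\frac{N-1}{2\epsilon}\int_0^\epsilon\ln\Big(1+\frac1{Nr}\Big)dr\le\frac{N-1}2\Big[\ln\Big(1+\frac1{N\epsilon}\Big)+1\Big].$$
Finally, $3\epsilon B^2T=(N-1)/2$. ■

### A.2 Theorem 6

**Proof of (i).** Add a handicap of $N$ to the loss of every expert except the first. This can only lower the regret. Nature designates a leader, initially expert 1, and we follow the regret against the current leader, which starts at zero.

There are $N-1$ blocks of $n=\lfloor T/(N-1)\rfloor$ rounds. At the start of each block, a previously unused expert becomes the challenger. The challenger announces mean $B$ and everyone else announces $-B$. All unused experts therefore trail the leader by the same amount $H$. Initially $H=N$.

Suppose the challenger trails by $h$. Put
$$h^+=h+2B^2,\qquad\alpha=\frac1{2h}-\frac1{2h^+},\qquad J=h^+/B .$$
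Nature draws $x=-B+J$ with probability $\alpha$, and $x=-B$ otherwise. If $x=-B$, the challenger now trails by $h^+$. If $x=-B+J$, the challenger is ahead by $h^+$. In that case leader and challenger exchange roles, and $H$ increases by $h^+$. Either way the new gap is $h^+$.

The expected loss of any Gaussian forecast is at least $\frac12\ln(2\pi e\operatorname{Var}x)$. Since $\alpha J^2=h^+/h=1+2\alpha h^+$, the conditional expected increase in regret is at least
$$\frac12\ln\big(\alpha(1-\alpha)J^2\big)+\frac12-\frac{\alpha J^2}2+\alpha h^+=\frac12\ln\frac{h^+}h+\frac12\ln(1-\alpha).$$
The values of $\alpha$ add up to at most $1/(2N)$ in each block, so $\prod(1-\alpha)\ge1/2$ over the whole game. Let $H_l$ be the value of $H$ at the start of block $l$. The expected regret is at least
$$\frac12\sum_{l=1}^{N-1}\mathbb E\ln\Big(1+\frac{2B^2n}{H_l}\Big)-\frac{\ln2}2.\tag{4}$$

Given $H_l$, the gaps within block $l$ are deterministic. Since $\alpha=\int_h^{h^+}dr/(2r^2)$,
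$$\mathbb E\Big[\ln\frac{H_{l+1}}{H_l}\,\Big|\,H_l\Big]\le\sum\alpha\ln\Big(1+\frac{h^+}{H_l}\Big)\le\int_{H_l}^\infty\ln\Big(1+\frac{r+2B^2}{H_l}\Big)\frac{dr}{2r^2}\le\frac{\ln(4(1+B^2))}{2N}.$$
The last step uses $H_l\ge N\ge2$ and $\int_1^\infty r^{-2}\ln(1+r)\,dr=\ln4$. Hence $\mathbb E\ln H_l\le\ln(2N\sqrt{1+B^2})$ for every $l$.

Each logarithm in the sum in (4) is convex and decreasing in $\ln H_l$, so Jensen's inequality gives the lower bound. The expansion follows from it and Theorem 4(ii). ■

**Proof of (ii).** Write the two means as $\bar\mu_t\pm b_t$, with $|b_t|\le B$. Use the Bayesian forecast for the model $\mathcal N(\bar\mu_t+\beta b_t,1)$ with prior $\beta\sim\mathcal N(0,\tau)$. This forecast is Gaussian. If $L(\beta)$ is the model's cumulative loss, Gaussian integration gives (Zhdanov and Vovk, 2009, Theorem 2)
$$\hat L_T=\min_\beta\Big\{L(\beta)+\frac{\beta^2}{2\tau}\Big\}+\frac12\ln\Big(1+\tau\sum_tb_t^2\Big),\tag{5}$$
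with the minimum at the posterior mean. Taking $\beta=\pm1$ proves the upper bound.

For the lower bound, take means $\pm B$ and the minimising $\tau$. With $n_t=1+\tau B^2t$, the first order condition is $\tau^2B^2T=n_T$. Let $\beta_t$ be a martingale with $\beta_t^2=\tau(1-1/n_t)$. It exists because these squares increase (cf. Protter and Sharpe, 1979). Note that $\beta_0=0$ and $\beta_T=\pm1$. Nature plays
$$x_t=B\beta_{t-1}+\frac{n_t}{\tau B}(\beta_t-\beta_{t-1}).$$
This recursion makes $\beta_t$ the posterior mean. The conditional mean and variance of $x_t$ are $B\beta_{t-1}$ and $n_t/n_{t-1}$, which are those of the Bayesian forecast. So no Gaussian strategy has smaller expected loss.

On every path the minimum in (5) is attained at $\beta_T=\pm1$. The Bayesian regret therefore equals the stated value. ■

**Proof of (iii).** Let two experts announce $\mathcal N(0,1)$ and $\mathcal N(0,\kappa)$. A forecast with variance below $\kappa$ has unbounded regret against the second. Any other forecast loses at least $\frac12\ln\kappa$ to the first at $x=0$. For the upper bound, use $p_{i,t}\le\sqrt\kappa\,\mathcal N(\mu_{i,t},\kappa)$ and apply Theorem 4(ii) after rescaling. ■

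### A.3 Upper Bounds in Theorem 8

Fix a round and weights $w$. With $m,\sigma$ from (2), put
$$y=\frac{x-m}\sigma,\qquad a=y^2-1,\qquad\theta_i=\frac{\sigma^2}{\sigma_i^2},\qquad d_i=\frac{\mu_i-m}\sigma,$$
$$k_i=I(\theta_i)+\theta_id_i^2,\qquad S=\sum_iw_ik_i .$$
The log ratio of $p_i$ to the logarithmic pool is
$$z_i=\tfrac12(1-\theta_i)a+z_i',\qquad z_i'=\theta_id_iy-\tfrac12k_i .$$
We have $\sum w_i\theta_i=1$ and $\sum w_i\theta_id_i=0$, so $\sum w_iz_i=\sum w_iz_i'=-S/2$.

Since $1/\kappa\le\theta_i\le\kappa$ and $|d_i|\le2B$, we have $k_i\le C$ and $(\theta_i-1)^2\le Ck_i$. With $b=1/(2\kappa)$, it follows that
$$z_i^2+(z_i')^2+(z_i')^4\le Ck_i(1+a^2),\qquad z_i\le\bar z:=(1-b)y^2/2+C.\tag{6}$$

Our forecasts have the form $q(x)=f_\xi(y)/\sigma$. From the formula for the Student density,
$$\ln\frac{f_\xi(y)}{\phi(y)}=G_\xi(a)-\zeta(\xi),\qquad G_\xi(a)=\frac a2-\frac{\ln(1+\xi a)}{2\xi},\qquad\zeta(\xi)=\ln\frac{\phi(1)}{f_\xi(1)},$$
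with $G_0=0$. Thus $\ln(p_i/q)=z_i-G_\xi(a)+\zeta(\xi)$. Direct calculation gives, for $\xi>0$,
$$G_\xi(a)=\max_{\theta>0}\Big\{\frac{(1-\theta)a}2-\frac{I(\theta)}{2\xi}\Big\},\qquad G_\xi(a)-G_{\xi'}(a)=\frac12\int_0^a\frac{(\xi-\xi')r\,dr}{(1+\xi r)(1+\xi'r)}.\tag{7}$$
Because $e^{\zeta(\xi)}=\int\phi\,e^{G_\xi}\,dy$, the function $\zeta$ is strictly increasing. Stirling's formula gives $\zeta(\xi)=\xi/2+O(\xi^2)$ as $\xi\to0$.

**Lemma 13** *There are $M\ge1$ and $\xi_0\in(0,1/2]$, depending only on $B$ and $\kappa$, such that for $0\le\xi'\le\xi\le\xi_0$ we have $\zeta(\xi)\le\xi$ and:*

*(a) if $\xi a>M$, then $q(x)\ge\max_ip_i(x)$;*

*(b) if $\xi a\le M$, then $G_\xi(a)-G_{\xi'}(a)\ge c(\xi-\xi')a^2$.*

**Proof.** The bound on $\zeta$ follows from its expansion. Choose $M$ so that $\ln(1+r)\le br/2$ for $r\ge M$. If $\xi a>M$, then $G_\xi(a)\ge(1-b/2)a/2$ and $a>M/\xi_0$. For small $\xi_0$, this gives $G_\xi(a)-\zeta(\xi)\ge\bar z$, proving (a). Part (b) follows from (7), with $c=1/(4(1+M)^2)$. ■

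By (a), both (3) and Condition 1 only need checking where $\xi a\le M$.

Let $\chi(w)=-\frac32\sum w_i^{2/3}$ and $D=D_\chi$. Regularisers of this kind were used by Audibert and Bubeck (2009), and for logarithmic pooling by Neyman and Roughgarden (2023). With $r_i=(u_i/w_i)^{1/3}$,
$$D(u,w)=\frac12\sum_iw_i^{2/3}(r_i-1)^2(2r_i+1)\ge c\sum_i\frac{(u_i-w_i)^2}{u_i+w_i}.\tag{8}$$
The inequality holds because $w_i^{2/3}\ge w_i$ and $(r^2+r+1)^2/((r^3+1)(2r+1))$ is bounded for $r\geq0$.

**Lemma 14** *For $A\ge1$ and all $u$,*
$$\sum_iu_iz_i'\le A\,D(u,w)-S/2+CS(1+a^2)/A .$$

**Proof.** Put $g_i=Aw_i^{-1/3}\ge A$ and $s=z_i'/g_i$. Consider the $i$th term of $\sum(u_i-w_i)z_i'-AD(u,w)$.

If $s\le1/2$, its maximum over $u_i>0$ is at $r_i=1/(1-s)$ and equals
$$w_ig_i\frac{s^2(3-2s)}{2(1-s)^2}\le4w_ig_is^2\le4w_i(z_i')^2/A .$$
If $s>1/2$, we use $u_i\le1$. The term is then at most $z_i'\le8(z_i')^4/g_i^3=8w_i(z_i')^4/A^3$.

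Sum over $i$ and use (6). ■

**Proof of the upper bound in (i).** Here $z_i=z_i'$ and $S=v$. Take $\psi=A\chi$ and $\xi=\min\{S/4,\xi_0\}$, so that $\xi\geq cS$. Where $\xi a\le M$, Lemma 13 gives $G_\xi(a)-\zeta(\xi)\ge cSa^2-S/4$. By Lemma 14, (3) holds with $\delta=0$ once $A$ is a large enough constant. Lemma 12 then bounds the regret by $\frac32AN^{1/3}$. ■

**Proof of the upper bound in (ii).** Let $\tilde S=\sum(w_i+1/T)k_i$, so that $S\le\tilde S\le S+CN/T$. If $\tilde S=0$, the experts agree and we copy them. Otherwise put
$$\xi'=\min\{(1-\gamma)\tilde S,\xi_1\},\qquad\xi=(1+\gamma/2)\xi' .$$
The constant $\xi_1$ is chosen small enough that $\xi\le\xi_0$ and $\zeta(\xi)\le(1+\gamma/4)\xi/2$. Then
$$\xi-\xi'\ge cS,\qquad\zeta(\xi)\le(1-\gamma/4)\tilde S/2.\tag{9}$$

Write $\theta_u=\sum u_i\theta_i$, $S_u=\sum u_ik_i$ and $\rho_i=(u_i+1/T)/(w_i+1/T)$. We claim that, for a constant $C_1$,
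$$\frac{I(\theta_u)}{2\xi'}\le\frac{1+\gamma}{2(1-\gamma)}\sum_iI(\rho_i)+C_1D(u,w).\tag{10}$$
By Cauchy–Schwarz and (8),
$$I(\theta_u)\le C\Big(\sum_i(u_i-w_i)(\theta_i-1)\Big)^2\le C(S+S_u)D(u,w).$$
Choose $M_1$ so that $r\le(1+\gamma)I(r)$ for $r\ge M_1$. The last display proves (10) if $\xi'=\xi_1$ or if $S_u\le M_1\tilde S$.

In the remaining case, $\xi'=(1-\gamma)\tilde S$ and $S_u>M_1\tilde S$. Convexity of $I$ gives $I(\theta_u)\le S_u$, and $S_u\le\tilde S\max_i\rho_i$ by the definition of $\rho_i$. Hence $\max_i\rho_i>M_1$ and $I(\theta_u)\le(1+\gamma)\tilde S\sum_iI(\rho_i)$. This proves (10).

Now take the weights of Lemma 12 for
$$\psi(w)=-\frac{1+\gamma}{2(1-\gamma)}\sum_i\ln(w_i+1/T)+(A+C_1)\chi(w).$$
The term $\chi$ keeps the minimisers in the open simplex. By (7),
$$\tfrac12(1-\theta_u)a\le G_{\xi'}(a)+I(\theta_u)/(2\xi').$$
Combine this with (9), (10) and Lemmata 13 and 14. Where $\xi a\le M$,
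$$\sum_iu_i\ln\frac{p_i}q\le D_\psi(u,w)+\frac{\tilde S-S}2-cSa^2-\frac{\gamma S}8+\frac{CS(1+a^2)}A .$$
For a large constant $A$, this gives (3) with $\delta=CN/T$. Apply Lemma 12 and let $u$ tend to the vertex of a best expert. ■

### A.4 Lower Bounds in Theorem 8

Given a set of challenger densities, define the *exposure* of a forecast $q$ as
$$g=\sup_x\max_p\ln\frac{p(x)}{q(x)}\ge0,$$
where $p$ runs over the challengers. The next lemma bounds the *premium* $P$ that must be paid to the expert $\phi$ to keep the exposure finite.

**Lemma 15** *Suppose $g<\infty$.*

*(a) Let $q\in\mathcal G$, with challengers $\mathcal N(\pm B,1)$. Then $P:=\ln(\phi(0)/q(0))\ge c/(1+g)$.*

*(b) Let $q\in\mathcal T$, with challengers $\mathcal N(\pm B,1)$, and let $X$ be uniform on $[-\sqrt3,\sqrt3]$. Then $P:=\mathbb E\ln(\phi(X)/q(X))\ge c/(1+g)^3$.*

*(c) Let $q\in\mathcal T$, with challenger $\mathcal N(0,\kappa)$ and $\kappa>1$. Then for $\gamma\in(0,1/2)$,*
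$$P:=\max_{x=\pm1}\ln\frac{\phi(x)}{q(x)}\ge\frac{(1-\gamma)I(1/\kappa)}{4(g+C)}.$$

**Proof.** Let $q_0$ be the translate of $q$ centred at zero. For each $x$, $\min\{q(x),q(-x)\}\le q_0(x)$. Also, $|X-m|$ stochastically dominates $|X|$ for any $m$. So replacing $q$ by $q_0$ increases neither $g$ nor $P$, and we may assume that $q$ is centred. By adjusting the constants, we may also assume that $P$ is below any fixed positive constant.

(a) Finite exposure forces $q=\mathcal N(0,1+s)$ with $s>0$. Then $g\ge B^2/(2s)$ and $P=\frac12\ln(1+s)$.

(b) Write $q(x)=\exp\{-h(x^2)\}$. Either $h$ is affine, or $h'(s)=\alpha/(s+\beta)$ with $\alpha>1/2$ and $\beta>0$. Let $Z$ be standard Gaussian and $h_0=\frac12\ln(2\pi e)$. Since $\mathbb EX^2=\mathbb EZ^2=1$, Taylor's formula gives
$$P=\big[\mathbb Eh(Z^2)-h_0\big]+\int_0^\infty(-h''(s))\,\omega(s)\,ds,\tag{11}$$
where $\omega(s)=\mathbb E(Z^2-s)^+-\mathbb E(X^2-s)^+$.

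The bracket is a Kullback–Leibler divergence. The function $\omega$ vanishes at zero and at infinity. Its derivative $\Pr(|Z|\le\sqrt s)-\Pr(|X|\le\sqrt s)$ is first positive and then negative, so $\omega\ge0$. Both terms in (11) therefore lie in $[0,P]$.

On $[3,4]$ we have $\omega\ge\omega(4)>0$. If $h$ is not affine, this gives $\alpha/(4+\beta)^2\le CP$. For small $P$ it follows that $\beta\ge4$, and so
$$-h''(s)\le\alpha/\beta^2\le CP\quad\text{for all }s\ge0.$$
The bound $-h''\le CP$ is trivial when $h$ is affine.

For $d>0$, Gibbs' inequality and concavity of $h$ give
$$h_0+\tfrac12\ln(1+d)\le\mathbb Eh((1+d)Z^2)\le h_0+P+d\,h'(0).$$
Using $\ln(1+d)\ge d-d^2/2$ and optimising over $d$, we get $h'(0)\ge\frac12-\sqrt P$. Jensen's inequality gives $h(1)\ge\mathbb Eh(Z^2)\ge h_0$. Integrating $h'$ from $1$ to $J^2\ge1$,
$$h(J^2)\ge\tfrac12\ln(2\pi)+\tfrac12J^2-\sqrt PJ^2-CPJ^4 .$$
Evaluating the exposure at $x=J$ gives
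$$g\ge BJ-B^2/2-\sqrt PJ^2-CPJ^4 .$$
Take $J=1+(2g+B^2)/B$. Then $\sqrt PJ^2+CPJ^4\ge BJ/2$, so $P\ge c/J^3$.

(c) Write $q(x)=\sqrt\lambda f_\xi(\sqrt\lambda x)$. Then
$$P=\zeta(\xi)+\tfrac12\big[\xi^{-1}\ln(1+\xi(\lambda-1))-\ln\lambda\big].$$
The bracket is nonnegative by concavity of the logarithm. For $\xi\le1/2$ it is at least $\ln((1+\lambda)^2/(4\lambda))$. Thus $P\to0$ forces $\xi\to0$ and $\lambda\to1$.

For small $P$ we have $\kappa\lambda>1$, and finite exposure requires $\xi>0$. Evaluate the exposure at the point where $1+\xi(\lambda x^2-1)=\kappa\lambda$. This gives
$$g\ge\frac{1-\xi}{2\xi}\,I\Big(\frac1{\kappa\lambda}\Big)+\zeta(\xi).$$
Since $P\ge\zeta(\xi)\sim\xi/2$, we obtain $Pg\ge(1-\gamma)I(1/\kappa)/4$ once $P$ is small enough. ■

In the following proofs, a strategy with worst case regret $R<\infty$ is fixed. Expert 1 always announces $\phi$, and $r_t=\hat L_t-L_{1,t}$. Nature chooses the outcomes as in the relevant part of Lemma 15. The conditional mean of $r_t-r_{t-1}$ is then the premium $P_t\ge0$, so
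$$0\le\mathbb Er_t=\sum_{s\le t}\mathbb EP_s\le R .$$
Suppose the challengers trail expert 1 by at most $\Delta$ before round $t$. The regret bound must hold for every possible $x_t$, so the exposure satisfies
$$g_t\le R-r_{t-1}+\Delta.\tag{12}$$

**Proof of the lower bound in (i).** For $N=2$, one round already costs $\ln\int\max_\pm\mathcal N(\pm B,1)>0$.

For $N\ge3$, use $\lfloor(N-1)/2\rfloor$ blocks of $n=\lceil N^{1/3}\rceil$ rounds, which fit into $N^{4/3}$ rounds. In each block two unused experts announce $\mathcal N(\pm B,1)$, and all others announce $\phi$. The outcomes are bounded, so (12) holds with $\Delta=Cn$. Hence $\mathbb Eg_t\le R+Cn$. Lemma 15(b) and Jensen's inequality give
$$R\ge\frac{cNn}{(1+R+Cn)^3}.$$
Either $R>n$, or this gives $R\ge cN/n^2$. In both cases $R\ge cN^{1/3}$. ■

**Proof of the lower bound in (ii).** Use $N-1$ blocks of $n=\lfloor T/(N-1)\rfloor$ rounds. In each block one unused expert announces $\mathcal N(0,\kappa)$, and all others announce $\phi$. At $x=\pm1$ the challenger loses $d=I(1/\kappa)/2$ to expert 1. Here the outcomes are chosen deterministically, so $r_t\ge0$. By (12) and Lemma 15(c),
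$$R\ge(N-1)\sum_{l=0}^{n-1}\frac{(1-\gamma)d}{2(R+C+ld)}\ge(1-\gamma)\frac{N-1}2\ln\Big(1+\frac{nd}{R+C}\Big).$$
By the upper bound, it suffices to consider strategies with $R\le CN\ln(2T)$. Substitute this on the right. ■

### A.5 Theorems 10 and 11

In the notation of A.3, put $\Lambda=\eta^{-1}\ln\sum w_ie^{\eta z_i}$. Condition 1 says that the log ratio of $q$ to the logarithmic pool is at least $\Lambda-\delta$. Jensen's inequality and $e^s\le1+s+s^2e^{\max(s,0)}/2$ give
$$0\le\Lambda+\frac S2\le\frac\eta2\sum_iw_iz_i^2e^{\eta\max(z_i,0)}.\tag{13}$$

**Proof of Theorem 10.** For the lower bound, first let $K=1$. The challengers of Lemma 15 are present in every round. The benchmark may follow expert 1 until time $t-1$ and then shift to a challenger, so (12) holds with $\Delta=0$. Lemma 15 and Jensen's inequality give $R\ge cT/(1+R)^j$. Hence $R\ge cT^{1/(j+1)}$.

For general $K$, nature plays $\lceil K/2\rceil$ such games in succession, each of length $\lfloor T/\lceil K/2\rceil\rfloor$. The bound for one shift applies to each game, whatever the preceding history. Joining the benchmarks uses at most $2\lceil K/2\rceil-1\le K$ shifts, and the regrets add.

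For the upper bound, we verify Condition 1 with $\delta=C\eta^j$ for all small $\eta$. The result then follows from (1) with $\eta=c(K/T)^{1/(j+1)}$.

*Gaussian forecasts, $\kappa=1$.* Hoeffding's (1963) lemma, applied to $d_iy\ge z_i$, gives $\Lambda\le\eta B^2y^2/2$. Take $q=\mathcal N(m,1/(1-\eta B^2))$, for which $\delta=-\frac12\ln(1-\eta B^2)$.

*Student forecasts, $\kappa>1$.* Hoeffding's lemma and (6) give $\Lambda\le C\eta(1+a^2)$. Apply Lemma 13 with $\xi$ a large constant multiple of $\eta$.

*Student forecasts, $\kappa=1$.* Now $|z_i|\le C(1+|y|)$. If $\eta(1+|y|)\le1$, then (13) and (6) give $\Lambda+S/2\le C\eta S(1+a^2)$. Otherwise,
$$\Lambda+S/2\le C(1+|y|)\le C\eta^3(1+|y|)^4\le C\eta^3(1+a^2).$$
Apply Lemma 13 with $\xi$ a large constant multiple of $\eta S+\eta^3$. Where $\xi a\le M$, and for small $\eta$,
$$\Lambda-G_\xi(a)+\zeta(\xi)\le-S/2+C(\eta S+\eta^3)\le C\eta^3.\qquad■$$

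**Proof of Theorem 11.** Since $\sum w_iz_i=-S/2$, we have $\alpha=e^{-S/2}$. As $S$ is bounded, $1-\alpha\ge cS$. For $\eta\le b/2$, (13) and (6) give
$$\phi(y)(e^\Lambda-\alpha)\le\phi(y)(\Lambda+S/2)e^\Lambda\le C\eta S(1+a^2)\,\phi(y)\,e^{(1+\eta)\bar z}\le C\eta S\,e^{-by^2/8}.$$
Because $4/b=8\kappa$, for small $\eta$ the right side is at most $1-\alpha$ times the $\mathcal N(0,8\kappa)$ density at $y$. This is Condition 1 with $\delta=0$, and (1) gives the regret bound. ■

## References

[1] Audibert, J.-Y. and S. Bubeck (2009) Minimax Policies for Adversarial and Stochastic Bandits. Proceedings of COLT 2009.

[2] Bates, J.M. and C.W.J. Granger (1969) The Combination of Forecasts. Operational Research Quarterly 20, 451–468.

[3] Dubins, L.E. and L.J. Savage (1965) A Tchebycheff-like Inequality for Stochastic Processes. Proceedings of the National Academy of Sciences 53, 274–275.

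[4] Grünwald, P. and W. Kotłowski (2010) Prequential Plug-In Codes that Achieve Optimal Redundancy Rates even if the Model is Wrong. arXiv:1002.0757.

[5] Herbster, M. and M.K. Warmuth (1998) Tracking the Best Expert. Machine Learning 32, 151–178.

[6] Hoeffding, W. (1963) Probability Inequalities for Sums of Bounded Random Variables. Journal of the American Statistical Association 58, 13–30.

[7] Kakade, S.M. and A.Y. Ng (2004) Online Bounds for Bayesian Algorithms. Advances in Neural Information Processing Systems 17.

[8] Kotłowski, W., P. Grünwald and S. de Rooij (2010) Following the Flattened Leader. Proceedings of COLT 2010.

[9] Lu, H., R.M. Freund and Y. Nesterov (2018) Relatively Smooth Convex Optimization by First-Order Methods, and Applications. SIAM Journal on Optimization 28, 333–354.

[10] Moulin, A., E. Esposito and D. van der Hoeven (2025) When Lower-Order Terms Dominate: Adaptive Expert Algorithms for Heavy-Tailed Losses. arXiv:2506.01722.

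[11] Neyman, E. and T. Roughgarden (2023) No-Regret Learning with Unbounded Losses: The Case of Logarithmic Pooling. arXiv:2202.11219.

[12] Protter, P. and M.J. Sharpe (1979) Martingales with Given Absolute Value. Annals of Probability 7, 1056–1058.

[13] Reid, M.D., R.M. Frongillo, R.C. Williamson and N. Mehta (2015) Generalized Mixability via Entropic Duality. Proceedings of COLT 2015. arXiv:1406.6130.

[14] Sancetta, A. (2005) Forecasting Distributions with Experts Advice. Cambridge Working Papers in Economics 0517.

[15] Shibukawa, Y. and S. Ito (2026) Prediction with Expert Advice under Heavy-Tailed Losses. arXiv:2610.14904.

[16] Vovk, V. (1990) Aggregating Strategies. Proceedings of COLT 1990, 371–383.

[17] Zhdanov, F. and V. Vovk (2009) Competing with Gaussian Linear Experts. arXiv:0910.4683.
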